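\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{A Primal-dual Algorithm That Learns Arbitrarily Ill-conditioned Metrics from a Nearly Linear Number of Noisy Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many mislabeled distance constraints an efficient algorithm needs in order to learn a Mahalanobis metric in $n$ dimensions. The target metric satisfies each constraint with relative gap $\gamma$, and each label is flipped with an unknown probability, at most $\eta<1/2$, that may depend on the constraint. We give a polynomial-time algorithm that returns a positive definite matrix with error at most $\eta+\epsilon$ from $\widetilde O(n/(\gamma^2\epsilon^8))$ examples. Nothing else is assumed about the features or the target, which may even be singular. Earlier guarantees are at least quadratic in $n$ or depend on the conditioning of the problem. For fixed $\epsilon$ and $\gamma\ge n^{-1/2}$ our bound is optimal up to logarithms, even among unrestricted learners that see no noise. The algorithm runs a LogDet proximal primal-dual iteration on surrogate labels. It corrects those labels by a sampling step so stable that one sample can be reused throughout.
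\end{abstract}

\section{Introduction}
A Mahalanobis metric is usually learned by optimizing over the manifold of positive definite matrices, under constraints saying that some distances are small and others large \cite{xing,itml,lego}. Wang, Zhu, Ma and Qi \cite{wang} treated this problem with a proximal primal-dual method, using the scale-invariant LogDet divergence and relative slack variables. Their application was fund selection, where features are heterogeneous and nearly collinear and labels are very noisy.

Such data raise a question that a convergence rate does not answer. The bound in \cite{wang} assumes a domain of finite diameter and grows with the distance from the initial point to the optimum. With collinear features that distance can be arbitrarily large, and for a singular target it is infinite. Moreover, one mislabeled pair can contribute an arbitrarily large slack. One would like to know whether scale invariance really protects the learner, and how many constraints it then needs.

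We use a formulation that covers both pairs and triplets. A \emph{comparison} is a pair $z=(P,Q)$ of positive semidefinite $n\times n$ matrices. A metric $W$ answers it by the sign of
\[
r_W(z)=\frac{\tr(WP)-\tr(WQ)}{\tr(WP)+\tr(WQ)}\in[-1,1].
\]
Given independent examples $(z,y)$ with $y\in\{\pm1\}$, the problem is
\begin{equation}
\min_{W\succ0}\ \err(W),\qquad \err(W)=\Pr[\,y\,r_W(z)\le0\,].\label{eq:problem}
\end{equation}

\subsection{Previous Works}
Generalization bounds for metric learning have been proved under bounds on the norms of the metric and the features \cite{verma,mason}. Noisy labels have been studied under parametric noise models \cite{alishahi,olson}. Ihara et al.\ \cite{ihara} allow adversarial labels, in time exponential in the dimension.

Problem (\ref{eq:problem}) is also a halfspace problem in dimension $n(n+1)/2$. Halfspaces can be learned in polynomial time under uniform label noise \cite{bfkv}. Under the bounded noise considered here, called Massart noise, error $\eta+\epsilon$ was achieved in \cite{dgt}, and with a proper hypothesis in \cite{ckmy}. The dependence of the sample size on bit length was removed in \cite{dkt}. For (\ref{eq:problem}), all these sample bounds are at least quadratic in $n$. The margin-based algorithms of \cite{ckst,dz} give $\widetilde O(n\,\mathrm{cond}(W_*)^2/(\gamma\epsilon)^2)$, where $\mathrm{cond}(W_*)$ is the condition number of the target. We know of no earlier noise-tolerant polynomial-time algorithm that uses $o(n^2)$ examples without an assumption on conditioning.

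\subsection{Our Contributions}
We prove that $\widetilde O(n/(\gamma^2\epsilon^8))$ examples suffice in polynomial time, with a metric as output (Theorem 2). The bound contains no diameter, norm, condition number or bit length. Its dependence on $n$ and $\gamma$ is optimal up to logarithms when $\gamma\ge n^{-1/2}$ (Theorem 3).

The obstacle is adaptivity. A scale-invariant method reweights the examples at every iteration, and the number of iterations grows with the distance to the target. Noise cancels under weights that are independent of the labels, but fresh examples for each iteration are too expensive. If examples are reused, the weights may concentrate on a few flipped labels. We let the solver see only surrogate labels and correct these one coordinate at a time. The key estimate (Lemma 2) bounds the information released about a label by a small multiple of the probability that \emph{its own} coordinate is corrected. For fixed accuracy the average coordinate needs only a constant number of corrections, so the noise stays almost independent of the whole run.

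Several ingredients are borrowed. Our score is a version of the reweighted LeakyReLU criterion of \cite{ckmy,ckst}. The determinant potential resembles that of the rescaled perceptron \cite{dv}, and reducing leverage by reweighting comes from \cite{cohen}. Surrogate data follow \cite{hr}, and the passage from stability to statistical validity follows \cite{dwork}. We also use randomized response \cite{warner}, the retirement of heavily used examples \cite{kms}, and the random projection argument of \cite{av}.

\section{Notation and Preliminaries}
We write $\ip AB=\tr(AB)$ for symmetric matrices and use $\preceq$ for the Loewner order. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a comparison $z_i=(P_i,Q_i)$ put
\[
X_i=P_i-Q_i,\qquad S_i=P_i+Q_i,
\]
so that $-S_i\preceq X_i\preceq S_i$. Rescaling a comparison does not change $r_W$, and we normalize $\tr S_i=1$.

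The LogDet divergence is $D(W',W)=\tr(W'W^{-1})-\log\det(W'W^{-1})-n$. If $W^{-1}+\alpha G\succ0$, its proximal step is
\begin{equation}
\arg\min_{W'\succ0}\{\alpha\ip G{W'}+D(W',W)\}=(W^{-1}+\alpha G)^{-1}.\label{eq:prox}
\end{equation}

We use three standard facts.

(F1) \cite{freedman} Let a martingale start at $0$ and have increments bounded by $R$ in absolute value. The probability that it reaches absolute value $x$ while its predictable quadratic variation is at most $v$ is at most $2\exp(-x^2/(2v+2Rx))$.

(F2) \cite{tropp} For symmetric matrices $A_j$ of order at most $n$ and independent uniform signs $s_j$,
\[
\textstyle\E\|\sum_js_jA_j\|\le\big(2\log(2n)\,\|\sum_jA_j^2\|\big)^{1/2}.
\]

(F3) \cite{gj,vershynin} Let a family of events have $d$ real parameters. Suppose membership is decided by a fixed Boolean formula in $O(1)$ polynomial inequalities of degree $O(1)$ in the parameters. Then the family has VC dimension $O(d)$. On $N$ independent examples, the expected supremum of the difference between empirical and true probabilities is $O(\sqrt{d/N})$.

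\section{The Algorithm}
The input consists of examples $(z_i,y_i)$, $i\in[N]$, and rational numbers $\gamma\in(0,1]$ and $\eta\in[0,1/2)$. Choose an accuracy $\rho\le(1-2\eta)/12$ with $1/\rho$ a positive integer, and set
\begin{gather*}
\beta=1-2\eta-12\rho,\quad \kappa=\gamma\rho,\quad \Lambda=\lceil\log(6nN/\rho)\rceil,\\
\theta=2\Lambda/\rho,\quad \sigma=128\Lambda/\rho,\quad \tau=2^{-20}\gamma^2\rho^7/\Lambda^4,\\
\alpha=\rho\kappa^2/(32N),\quad B=\rho^{-3},\quad T=N\rho^{-2}.
\end{gather*}
The only requirement on the sample size is
\begin{equation}
N\ge\frac{8n}{\rho\tau}=\frac{2^{23}\,n\Lambda^4}{\gamma^2\rho^8}.\label{eq:N}
\end{equation}

For $y,r\in[-1,1]$ define the score
\[
h(y,r)=\frac{yr-\beta|r|-2\kappa}{|r|+\kappa}.
\]
It is affine in $y$ and $(3/\kappa)$-Lipschitz in $r$. It is also a convex combination of $y\sgn r-\beta$ and $-2$. Hence $-2\le h\le1$, and for $y=\pm1$,
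\begin{equation}
\mathbf 1[yr\le0]\le\tfrac12\big(1-\beta-h(y,r)\big).\label{eq:score}
\end{equation}

The inner solver, Algorithm 1, receives a set $U\subseteq[N]$ of active examples and surrogate labels $\hat y_i\in[-1,1]$. It returns either a metric with a high surrogate score or a \emph{certificate}. A certificate is a pair $\lambda,\nu\in\mathbb R^U$ with $\lambda\ge0$, $\lambda\ne0$ and $|\nu_i|\le\beta\lambda_i$, such that $M=\sum_i\lambda_iS_i$ satisfies
\begin{align}
\lambda_iS_i&\preceq\tau M\quad\text{for all }i\in U,\label{eq:c1}\\
\textstyle\sum_i(\lambda_i\hat y_i-\nu_i)X_i&\preceq3\kappa M.\label{eq:c2}
\end{align}
Condition (\ref{eq:c2}) will show that the surrogate labels disagree with the target. Condition (\ref{eq:c1}) says that no single example dominates any direction. Ties are broken by index, so Algorithm 1 is deterministic.

\begin{algorithm}
\caption{LogDet Primal-dual Solver}
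\begin{algorithmic}
\STATE Start from $W=I$ and $\lambda=\nu=0$. Repeat the following steps, with all sums over $U$.
\STATE 1. Put $r_i=r_W(z_i)$. If $\sum_ih(\hat y_i,r_i)\ge-4\rho N$, return $W$.
\STATE 2. Put $\bar w_i=1/((|r_i|+\kappa)\ip W{S_i})$. Round it down to $w_i\ge(1-\rho)\bar w_i$, keeping $O(\log(1/\rho))$ significant bits.
\STATE 3. While some $\ell_i=w_i\ip{S_i}{(I+\sum_jw_jS_j)^{-1}}$ exceeds $\tau/2$, halve that $w_i$.
\STATE 4. (Primal step) Replace $W$ by (\ref{eq:prox}), where
\[\textstyle G=\sum_iw_i\big((\beta\sgn r_i-\hat y_i)X_i+2\kappa S_i\big).\]
\STATE 5. (Dual step) Add $\alpha w_i$ to $\lambda_i$ and $\alpha\beta w_i\sgn r_i$ to $\nu_i$.
\STATE 6. For each $k$, keep the coordinates of $(\lambda,\nu)$ with the $k$ largest $\lambda_i$ and set the others to zero. If one of these truncations is a certificate, return it.
\end{algorithmic}
\end{algorithm}

Given a certificate, we work on the range of $M$ and put
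\[
\tilde X_j=\lambda_jM^{-1/2}X_jM^{-1/2},\quad \tilde S_j=\lambda_jM^{-1/2}S_jM^{-1/2}.
\]
For a probability distribution $p$ on $U\times\{\pm1\}$, write $p(j)=p(j,1)+p(j,-1)$ and $x_j(p)=p(j,1)-p(j,-1)$. Let $\mathcal K$ be the compact convex set of pairs $(p,V)$ with $V\succeq0$ and
\begin{equation}
x_j(p)=\ip V{\tilde X_j}/\gamma,\quad p(j)\ge\ip V{\tilde S_j}\quad(j\in U).\label{eq:K}
\end{equation}
Let $H(p,V)=-\sum p\log p-\tr(V\log V)$. For $d\in\mathbb R^U$, the \emph{correction program} is the strictly concave problem
\begin{equation}
\max_{(p,V)\in\mathcal K}\ \theta\ip d{x(p)}+H(p,V).\label{eq:corr}
\end{equation}
Algorithm 2 reads the true labels only through this program.

\begin{algorithm}
\caption{Learning with Surrogate Labels}
\begin{algorithmic}
\STATE Start from $\hat y=0$ and an empty list. For $t=1,\dots,T$:
\STATE 1. Let $U$ contain the indices drawn fewer than $B$ times so far. Run Algorithm 1 on $(U,\hat y)$.
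\STATE 2. If it returns $W$, add $W$ to the list. Draw $j$ uniformly from $U$, and draw a sign $s$ with mean $-r_W(z_j)/(|r_W(z_j)|+\kappa)$.
\STATE 3. If it returns a certificate, draw fresh independent $\tilde y_i\in\{\pm\sigma\}$ with mean $y_i$, for $i\in U$. Solve (\ref{eq:corr}) with $d=\tilde y-\hat y$, and draw $(j,s)$ from $p$.
\STATE 4. Replace $\hat y_j$ by $\hat y_j+\rho s$, clipped to $[-1,1]$.
\STATE Return the list.
\end{algorithmic}
\end{algorithm}

\textbf{Assumption 1}. There is a matrix $W_*\succeq0$ such that every comparison $z=(P,Q)$ under consideration satisfies $\ip{W_*}{P+Q}>0$, $|r_{W_*}(z)|\ge\gamma$, and
\[
\Pr[\,y\ne\sgn r_{W_*}(z)\mid z\,]\le\eta .
\]

The first result holds for any fixed comparisons. Write $m_i=\E[y_i\mid z_i]$.

\textbf{Theorem 1}. Let $z_1,\dots,z_N$ be fixed and have independent labels, and suppose that Assumption 1 and (\ref{eq:N}) hold. With probability at least $3/4$, the list returned by Algorithm 2 contains a matrix $W\succ0$ with
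\begin{equation}
\frac1N\sum_{i=1}^Nh\big(m_i,r_W(z_i)\big)\ge-15\rho.\label{eq:good}
\end{equation}
In particular, its average error against fresh labels of $z_1,\dots,z_N$ is at most $\eta+14\rho$.

Appendices A to C prove Theorem 1. It leads to our main result, proved in Appendix D.

\textbf{Theorem 2}. Let a distribution of examples satisfy Assumption 1 almost surely, and let $0<\epsilon\le\frac12-\eta$ and $0<\delta\le\frac12$. There is a randomized algorithm that draws
\begin{equation}
O\Big(\frac{n}{\gamma^2\epsilon^8}\,\log^4\frac{n}{\gamma\epsilon}\,\log\frac1\delta\Big)\label{eq:main}
\end{equation}
independent examples and, with probability at least $1-\delta$, returns $W\succ0$ with $\err(W)\le\eta+\epsilon$. On rational data it runs in time polynomial in (\ref{eq:main}) and in the bit length of the input.

\section{Application in Metric Learning}
\subsection{Metric Learning Problem Formulation}
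In \cite{itml,wang} an example is the difference $v\in\mathbb R^n$ of two feature vectors. For bounds $0<u<l$, a target $A_*\succeq0$ should satisfy $v^\top A_*v\le u$ on similar pairs and $v^\top A_*v\ge l$ on dissimilar pairs.

\textbf{Corollary 1}. Suppose that such an $A_*$ exists, and that each label is flipped with probability at most $\eta$ given $v$. Put $\gamma=(\sqrt l-\sqrt u)/(\sqrt l+\sqrt u)$. With the sample size, time and confidence of Theorem 2, one can find $A\succ0$ such that the rule ``dissimilar if $v^\top Av>\sqrt{ul}$'' has error at most $\eta+\epsilon$. If every label is flipped with probability exactly $\eta$, the rule differs from the true relation with probability at most $\epsilon/(1-2\eta)$.

Thus $n\,\mathrm{polylog}(n)$ pairs suffice for any fixed ratio $l/u>1$ and fixed accuracy, although the metric has about $n^2/2$ parameters. The features need not have any finite moment, and an invertible linear change of features leaves the bound unchanged.

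A triplet asks whether $x$ is farther from $x'$ than from $x''$. This is the comparison $P=(x-x')(x-x')^\top$, $Q=(x-x'')(x-x'')^\top$, so Theorem 2 applies directly.

\subsection{Optimality of the Sample Size}
\textbf{Theorem 3}. Let $n\ge4$, $\gamma\le1/3$, $\epsilon\le1/8$ and $\eta=0$. Any learner that achieves error $\epsilon$ with probability $0.99$ under Assumption 1 needs
\[
\Omega\big(\min\{n/\gamma^2,\ n^2\}/\epsilon\big)
\]
examples, whatever its running time and output class.

Theorem 3 also shows that some gap is necessary for any subquadratic bound. Appendix E proves both statements of this section.

\section{Conclusion}
At fixed accuracy and for $n^{-1/2}\le\gamma\le1/3$, the sample complexity of learning a metric with relative gap $\gamma$ is $\widetilde\Theta(n/\gamma^2)$. Bounded label noise, arbitrary conditioning and the requirement of polynomial time together cost only logarithmic factors.

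The guarantee has limits. We have not determined the best power of $1/\epsilon$. The gap must hold for all comparisons. As in \cite{dgt}, the benchmark is $\eta$, which can exceed the error of the target when the noise is not uniform. The constants and the polynomial running time are large, and we report no experiments.

\section{Appendix}
\subsection{Termination of Algorithm 1}
Let $1/\chi$ be the smallest nonzero eigenvalue of any matrix $\sum_{i\in J}S_i$ with $\emptyset\ne J\subseteq[N]$. Note that $\chi\ge1$.

\textbf{Lemma 1}. Under (\ref{eq:N}), Algorithm 1 is well defined and stops after a number of iterations polynomial in $N$ and $\log\chi$. On rational input it runs in polynomial time.

\emph{Proof.} Step 3 ends because $\ell_i\le w_i$. Just after $w_i$ is halved we have $\ell_i>\tau/4$, and halving other weights cannot decrease $\ell_i$. Since $\sum_i\ell_i\le n$, at most $4n/\tau\le\rho N/2$ indices are halved in an iteration. Hence $\sum_i(1-w_i/\bar w_i)\le3\rho N/2$. If step 1 did not return, then $h\ge-2$ gives
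\[
\ip WG=-\sum_i\frac{w_i}{\bar w_i}h(\hat y_i,r_i)\ge4\rho N-3\rho N=\rho N.
\]

We have $\pm G\preceq4\sum_iw_iS_i$ and $\sum_iw_i\ip W{S_i}\le N/\kappa$. So $E=\alpha W^{1/2}GW^{1/2}$ has trace norm at most $4\alpha N/\kappa=\rho\kappa/8$. The primal step is therefore defined, and it increases $\log\det W^{-1}$ by
\begin{equation}
\log\det(I+E)\ge\tr E-\|E\|_F^2\ge\rho^2\kappa^2/64.\label{eq:growth}
\end{equation}

After $t$ iterations,
\begin{gather}
0\prec W^{-1}=I+\sum_i\big((\nu_i-\lambda_i\hat y_i)X_i+2\kappa\lambda_iS_i\big),\label{eq:inv}\\
\lambda_iS_i\preceq\frac\tau2\Big(tI+\sum_j\lambda_jS_j\Big).\label{eq:lev}
\end{gather}
To get (\ref{eq:lev}), multiply the inequalities $w_iS_i\preceq\frac\tau2(I+\sum_jw_jS_j)$ ensured by step 3 by $\alpha\le1$, and add them.

Order the indices so that $\lambda_1\ge\lambda_2\ge\cdots$, and put
\[
R_k=1+t+4\sum_{i>k}\lambda_i,\qquad M_k=\sum_{i\le k}\lambda_iS_i.
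\]
Suppose that $\lambda_k\ge\chi R_k/\kappa$ for some $k$. Let $\Pi$ be the orthogonal projection onto the range of $M_k$. Then $R_k\Pi\preceq\kappa M_k$. For $i\le k$ we have $\Pi S_i\Pi=S_i$ and $\Pi X_i\Pi=X_i$. Conjugating (\ref{eq:inv}) and (\ref{eq:lev}) by $\Pi$ gives
\begin{gather*}
\sum_{i\le k}(\lambda_i\hat y_i-\nu_i)X_i\preceq2\kappa M_k+R_k\Pi\preceq3\kappa M_k,\\
\lambda_iS_i\preceq\tfrac\tau2(M_k+R_k\Pi)\preceq\tau M_k\qquad(i\le k).
\end{gather*}
So step 6 finds a certificate.

If the algorithm has not stopped, it follows that $R_{k-1}\le(5\chi/\kappa)R_k$ for all $k$. Also $W^{-1}\preceq R_0I$ by (\ref{eq:inv}). With (\ref{eq:growth}) we obtain
\[
t\rho^2\kappa^2/64\le n\log(1+t)+nN\log(5\chi/\kappa).
\]
This bounds $t$ as claimed, since $n$, $1/\rho$ and $1/\kappa$ are at most $N$.

For rational data, the product of the nonzero eigenvalues of $\sum_{i\in J}S_i$ is, up to sign, a coefficient of its characteristic polynomial. It has polynomial bit length, and each eigenvalue is at most $N$. So $\log\chi$ is polynomially bounded. Each primal step changes $W$ by a factor at most $2$ in the Loewner order. Hence the number of halvings and the bit lengths of the rounded weights are polynomial. By (\ref{eq:inv}), so are the bit lengths of the iterates. \hfill$\square$

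\subsection{Stability of the Corrections}
For any certificate, $\sum_j\tilde S_j=I$ and $\tilde S_j\preceq\tau I$. Writing $\tilde X_j=\tilde S_j^{1/2}C_j\tilde S_j^{1/2}$ with $C_j$ symmetric and $\|C_j\|\le1$, we get
\begin{equation}
\tilde X_j^2\preceq\tau\tilde S_j.\label{eq:square}
\end{equation}
Summing the inequalities in (\ref{eq:K}) gives $\tr V\le1$. Hence on $\mathcal K$,
\begin{equation}
0\le H\le\log(2N)+\log n+1\le\Lambda.\label{eq:entropy}
\end{equation}

\textbf{Lemma 2}. Let $d,d'$ differ only in coordinate $i$, by $2\sigma$. Let $(p,V)$ and $(p',V')$ be the corresponding solutions of (\ref{eq:corr}). Then
\[
\sum_{j,s}\frac{(p(j,s)-p'(j,s))^2}{p(j,s)+p'(j,s)}\le\frac{16\theta^2\sigma^2\tau}{\gamma^2}\big(p(i)+p'(i)\big),
\]
where $0/0$ is read as $0$.

\emph{Proof.} Form the block diagonal matrices $Y=\mathrm{diag}(p)\oplus V$ and $Y'=\mathrm{diag}(p')\oplus V'$, so that $H=-\tr(Y\log Y)$. Let $\bar Y$ be their midpoint, and put $\Delta=\|\sqrt Y-\sqrt{Y'}\|_F$.

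For scalars, $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Apply this to each pair of eigenvalues of $Y$ and $\bar Y$, weight it by the squared inner product of the eigenvectors, and add. Since $\ker\bar Y\subseteq\ker Y$, no infinite term occurs, and
\[
\tr(Y\log Y-Y\log\bar Y-Y+\bar Y)\ge\|\sqrt Y-\sqrt{\bar Y}\|_F^2 .
\]
Adding the same inequality for $Y'$ gives
\begin{equation}
2H(\bar Y)-H(Y)-H(Y')\ge\Delta^2/2.\label{eq:strong}
\end{equation}

The midpoint lies in $\mathcal K$. Compare each optimum with it, add the two inequalities, and use (\ref{eq:strong}):
\[
\Delta^2\le\theta\ip{d-d'}{x(p)-x(p')}\le\frac{2\theta\sigma}\gamma\big|\ip{V-V'}{\tilde X_i}\big|.
\]
Now $V-V'=\sqrt V(\sqrt V-\sqrt{V'})+(\sqrt V-\sqrt{V'})\sqrt{V'}$. By Cauchy--Schwarz, (\ref{eq:square}) and (\ref{eq:K}),
\begin{align*}
\big|\ip{V-V'}{\tilde X_i}\big|&\le\Delta\big(\|\tilde X_i\sqrt V\|_F+\|\tilde X_i\sqrt{V'}\|_F\big)\\
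&\le\Delta\sqrt{2\tau(p(i)+p'(i))}.
\end{align*}
Therefore $\Delta^2\le8\theta^2\sigma^2\tau(p(i)+p'(i))/\gamma^2$. The sum in the lemma is at most $2\|\sqrt p-\sqrt{p'}\|_2^2\le2\Delta^2$. \hfill$\square$

The \emph{transcript} is the sequence $(j_t,s_t)_{t\le T}$ drawn by Algorithm 2. With the comparisons fixed, the transcript before round $t$ determines $U$, $\hat y$ and the output of Algorithm 1 in round $t$.

\textbf{Lemma 3}. In the setting of Theorem 1, let $f\in\mathbb R^N$ be any function of the transcript with $\|f\|_1\le1$. Then $|\E\ip{y-m}f|\le\rho$.

\emph{Proof.} Fix label vectors $y,y'$ that differ only in coordinate $i$. Let $\pi_t,\pi'_t$ be the laws of $(j_t,s_t)$ under these labels, given the same past. They are equal unless round $t$ produces a certificate and $i\in U$.

In that case let $a$ and $b$ be the laws of the draw given $\tilde y_i=\sigma y_i$ and $\tilde y_i=-\sigma y_i$, averaged over the other coordinates of $\tilde y$. Then
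\[
\pi_t=\frac{a+b}2+\frac{a-b}{2\sigma},\qquad\pi'_t=\frac{a+b}2-\frac{a-b}{2\sigma}.
\]
Both are at least $(a+b)/4$, so $\xi_t=\pi'_t/\pi_t-1$ satisfies $|\xi_t|\le4/\sigma$. The function $(a-b)^2/(a+b)$ is jointly convex, so Lemma 2 also holds with $a,b$ in place of $p,p'$. Thus
\begin{equation}
\E_{\pi_t}\xi_t^2\le\frac4{\sigma^2}\sum\frac{(a-b)^2}{a+b}\le K\pi_t(i),\label{eq:var}
\end{equation}
where $K=256\theta^2\tau/\gamma^2$ and $\pi_t(i)$ is the probability that $j_t=i$. In the other rounds $\xi_t=0$.

Under $y$, the partial products of $\exp(\pi_t(i)/2-\mathbf 1[j_t=i])$ form a supermartingale. Index $i$ is drawn at most $B$ times. So, outside an event of probability $e^{-\Lambda}$,
\begin{equation}
\textstyle\sum_t\pi_t(i)\le2(B+\Lambda)\le4\Lambda\rho^{-3}.\label{eq:hazard}
\end{equation}

The likelihood ratio $L_t=\prod_{k\le t}(1+\xi_k)$ is a martingale under $y$. Stop it when $|L_t-1|$ first exceeds $\rho/4$. Its increments are then at most $8/\sigma=\rho/(16\Lambda)$. On the event (\ref{eq:hazard}), its predictable quadratic variation is at most $16K\Lambda\rho^{-3}=\rho^2/(64\Lambda)$, by (\ref{eq:var}). Fact (F1) now gives
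\begin{equation}
\Pr\nolimits_y[\,|L_T-1|>\rho/4\,]\le3e^{-\Lambda}.\label{eq:lr}
\end{equation}

Condition on all labels except $y_i$. Let $\mu_\pm$ be the law of the transcript when $y_i=\pm1$, and put $q_\pm=(1\pm m_i)/2$. Apply (\ref{eq:lr}) in both directions. The set of transcripts on which $|\mu_+-\mu_-|>\frac\rho4(\mu_++\mu_-)$ has measure at most $3e^{-\Lambda}$ under each law. Since $|f_i|\le1$, under this conditioning
\begin{align*}
|\E(y_i-m_i)f_i|&=2q_+q_-\,|\E_{\mu_+}f_i-\E_{\mu_-}f_i|\\
&\le\tfrac\rho2\,\E|f_i|+3e^{-\Lambda}.
\end{align*}
Remove the conditioning and sum over $i$. The total is at most $\rho/2+3Ne^{-\Lambda}\le\rho$. \hfill$\square$

\subsection{Proof of Theorem 1}
Call $W$ \emph{good} if it satisfies (\ref{eq:good}). Let $T'$ be the number of rounds before the first one in which Algorithm 1 returns a good matrix, with $T'=T$ if there is none. The event $t\le T'$ is determined by the transcript before round $t$. At all times, at most $T/B=\rho N$ indices are inactive.

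Let $g_t=s_t(y_{j_t}-\hat y_{j_t})$, with $\hat y$ taken before the update. Round $t$ decreases $\|y-\hat y\|_2^2$ by at least $2\rho g_t-\rho^2$. This quantity starts at $N$, so
\begin{equation}
\sum_{t\le T'}g_t\le\frac N{2\rho}+\frac{\rho T}2=\rho T.\label{eq:regret}
\end{equation}

For each $t\le T'$ we construct a vector $f$ supported on $U$ and determined by the past transcript, such that $\|f\|_1\le1$ and
\begin{gather}
\ip{m-\hat y}f\ge9\rho,\label{eq:f1}\\
\E[g_t\mid y,\text{past}]\ge\ip{y-\hat y}f-\rho.\label{eq:f2}
\end{gather}

\emph{Case 1: Algorithm 1 returns a matrix $W$ that is not good.} Put $f_i=-r_i/(|U|(|r_i|+\kappa))$ for $i\in U$. The conditional mean of $g_t$ is exactly $\ip{y-\hat y}f$, which gives (\ref{eq:f2}). Since $h\ge-2$ on the inactive indices, $\sum_{i\in U}h(m_i,r_i)<-13\rho N$. By the stopping test in step 1,
\[
\ip{m-\hat y}f=\frac1{|U|}\sum_{i\in U}\big(h(\hat y_i,r_i)-h(m_i,r_i)\big)\ge9\rho.
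\]

\emph{Case 2: Algorithm 1 returns a certificate.} Put
\[
c=\sum_i\lambda_i|\ip{W_*}{X_i}|,\qquad f_i=\lambda_i\ip{W_*}{X_i}/c.
\]
Assumption 1 gives $c\ge\gamma\ip{W_*}M>0$ and $\ip mf\ge1-2\eta$. Taking the inner product of (\ref{eq:c2}) with $W_*$ gives $\ip{\hat y}f\le\beta+3\kappa/\gamma=\beta+3\rho$. This proves (\ref{eq:f1}).

Define $p_*(j,s)=\max\{sf_j,0\}$ and $V_*=\gamma M^{1/2}W_*M^{1/2}/c$. Then $x_j(p_*)=f_j=\ip{V_*}{\tilde X_j}/\gamma$, and the gap assumption gives
\[
p_*(j)=|f_j|\ge\gamma\lambda_j\ip{W_*}{S_j}/c=\ip{V_*}{\tilde S_j}.
\]
So $(p_*,V_*)\in\mathcal K$. By (\ref{eq:entropy}), the solution of (\ref{eq:corr}) satisfies
\[
\ip{\tilde y-\hat y}{x(p)}\ge\ip{\tilde y-\hat y}f-\rho/2.
\]

Let $Z=\sum_j(\tilde y_j-y_j)\tilde X_j$. For every element of $\mathcal K$ we have $|\ip{\tilde y-y}{x(p)}|=|\ip VZ|/\gamma\le\|Z\|/\gamma$. Hence
\[
\ip{y-\hat y}{x(p)}\ge\ip{y-\hat y}f-\rho/2-2\|Z\|/\gamma.
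\]
By (\ref{eq:square}), $\sum_j\tilde X_j^2\preceq\tau I$. Given $y$ and the past, symmetrization and (F2) yield
\[
\E\|Z\|\le2\sigma\sqrt{2\tau\Lambda}\le\gamma\rho/4.
\]
The conditional mean of $g_t$ is that of $\ip{y-\hat y}{x(p)}$, so (\ref{eq:f2}) follows.

Finally, apply Lemma 3 to $\mathbf 1[t\le T']f$. With (\ref{eq:f1}) and (\ref{eq:f2}) this gives
\[
\E\big[\mathbf 1[t\le T']\,g_t\big]\ge8\rho\Pr[t\le T']-\rho.
\]
Sum over $t$ and use (\ref{eq:regret}) to get $8\rho\,\E T'\le2\rho T$. Thus $\Pr[T'=T]\le1/4$. The error bound follows from (\ref{eq:score}) and (\ref{eq:good}). \hfill$\square$

\subsection{Proof of Theorem 2}
Take $\rho=1/\lceil22/\epsilon\rceil$. Then (\ref{eq:N}) holds for some $N=O(n\gamma^{-2}\epsilon^{-8}\log^4(n/(\gamma\epsilon)))$.

\emph{Uniform convergence.} For $W\succ0$ let $W'=\frac1q\sum_{k\le q}b_kb_k^\top$, with independent $b_k\sim\mathcal N(0,W)$ and $q=\lceil81/(\kappa\rho)^2\rceil$. For $P\succeq0$, the variable $\ip{W'}P$ has mean $\ip WP$ and variance at most $2\ip WP^2/q$.

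Fix a comparison. Write $r=r_W(z)$ and $r'=r_{W'}(z)$, with $r'=0$ if its denominator vanishes. Then
\[
r-r'=\frac{(1-r')\ip{W-W'}P-(1+r')\ip{W-W'}Q}{\ip W{P+Q}},
\]
so $\E|r-r'|\le2\sqrt{2/q}$. The Lipschitz bound on $h$ gives, for every example,
\begin{equation}
\big|h(y,r_W(z))-\E_{W'}h(y,r_{W'}(z))\big|\le\rho.\label{eq:sketch}
\end{equation}

Write $h=-2+\int_{-2}^1\mathbf 1[h>c]\,dc$. With $a=\ip{W'}{P-Q}$ and $a_0=\ip{W'}{P+Q}$, the event $h(y,r_{W'}(z))>c$ is
\[
ya-\beta|a|-2\kappa a_0>c(|a|+\kappa a_0).
\]
Fact (F3) applies with the $nq+1$ parameters $b_1,\dots,b_q,c$. Together with (\ref{eq:sketch}), it gives
\begin{multline*}
\E\sup_{W\succ0}\Big|\frac1N\sum_ih(y_i,r_W(z_i))-\E h(y,r_W(z))\Big|\\
\le2\rho+O\big(\sqrt{nq/N}\big)\le3\rho,
\end{multline*}
after enlarging the constant in $N$ if necessary. Since $h$ is affine in $y$, Jensen's inequality gives the same bound with $m_i$ in place of $y_i$. So the supremum with $m_i$ is at most $12\rho$ with probability at least $3/4$.

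\emph{Error.} Apply Theorem 1 conditionally on the comparisons. With probability at least $1/2$, the list contains $W$ with $\E h(y,r_W(z))\ge-27\rho$. By (\ref{eq:score}), $\err(W)\le\eta+20\rho$.

Repeat Algorithm 2 on $O(\log(1/\delta))$ independent samples, and estimate the error of every listed matrix on $O(\rho^{-2}\log(T/\delta))$ fresh examples. By Hoeffding's inequality, all estimates are within $\rho$ with probability at least $1-\delta/2$. With probability at least $1-\delta$, the matrix with the lowest estimate has error at most $\eta+22\rho\le\eta+\epsilon$.

\emph{Running time.} Algorithm 1 is covered by Lemma 1. In (\ref{eq:corr}), use $V$ and the marginals $p(j)$ as variables. The feasible set is bounded. Within the hyperplane $\sum_jp(j)=1$, it contains a ball of radius $1/\mathrm{poly}(N)$ about $V=\gamma I/(4nN)$, $p(j)=1/|U|$. Its coefficients and the objective can be evaluated to any polynomial number of bits in polynomial time. By (\ref{eq:strong}), a nearly optimal point is close to the optimum.

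The ellipsoid method \cite{gls} therefore finds $p$ to any inverse polynomial accuracy in polynomial time. So each run can be simulated within total variation distance $1/10$. This lowers its success probability to no less than $2/5$ and changes only the constant in the number of repetitions. \hfill$\square$

\subsection{Proofs of Corollary 1 and Theorem 3}
For Corollary 1, work in dimension $n+1$ with
\[
P=vv^\top\oplus0,\quad Q=e_{n+1}e_{n+1}^\top,\quad W_*=A_*\oplus\sqrt{ul}.
\]
Assumption 1 holds with the stated $\gamma$, or with any smaller rational value. Let $W$ be the output of Theorem 2, and let $A$ be its leading $n\times n$ block multiplied by $\sqrt{ul}/W_{n+1,n+1}$. Then $r_W>0$ exactly when $v^\top Av>\sqrt{ul}$. Under uniform noise, a rule that differs from the true relation with probability $a$ has error $\eta+(1-2\eta)a$, which gives the last claim. \hfill$\square$

For Theorem 3, put $k=\min\{\lfloor n/2\rfloor,\lfloor1/(9\gamma^2)\rfloor\}$. For $i\le k<j$ consider the comparison
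\[
P=(e_i+e_j)(e_i+e_j)^\top,\qquad Q=2e_1e_1^\top.
\]
Given any signs $C=(C_{ij})_{i\le k<j}$, let $W_*=F^\top F$ with $F=[\,I_k\ \ C/\sqrt k\,]$. Then $\ip{W_*}P=2+2C_{ij}/\sqrt k$ and $\ip{W_*}Q=2$. So
\[
r_{W_*}=\frac{C_{ij}}{2\sqrt k+C_{ij}},
\]
which has sign $C_{ij}$ and absolute value at least $1/(3\sqrt k)\ge\gamma$.

Thus $d=k(n-k)$ comparisons are shattered with gap $\gamma$. By \cite{ehkv}, learning all labelings of $d$ points under all distributions on them, to error $\epsilon\le1/8$ with probability $0.99$, requires $(d-1)/(32\epsilon)$ examples. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{xing} E. P. Xing, A. Y. Ng, M. I. Jordan, and S. Russell, ``Distance metric learning with application to clustering with side-information,'' in \emph{NIPS}, 2002.
\bibitem{itml} J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon, ``Information-theoretic metric learning,'' in \emph{ICML}, 2007.
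\bibitem{lego} P. Jain, B. Kulis, I. S. Dhillon, and K. Grauman, ``Online metric learning and fast similarity search,'' in \emph{NIPS}, 2008.
\bibitem{wang} S. Wang, B. Zhu, L. Ma, and Y. Qi, ``A Riemannian primal-dual algorithm based on proximal operator and its application in metric learning,'' arXiv:2005.09194, 2020.
\bibitem{verma} N. Verma and K. Branson, ``Sample complexity of learning Mahalanobis distance metrics,'' arXiv:1505.02729, 2015.
\bibitem{mason} B. Mason, L. Jain, and R. Nowak, ``Learning low-dimensional metrics,'' in \emph{NIPS}, 2017.
\bibitem{alishahi} M. Alishahi, A. Little, and J. M. Phillips, ``Linear distance metric learning with noisy labels,'' arXiv:2306.03173, 2023.
\bibitem{olson} C. Olson, L. Zhang, Z. Deng, and P. Sur, ``Operationalizing individual fairness via gradient descent and Bradley-Terry models,'' arXiv:2605.23145, 2026.
\bibitem{ihara} D. Ihara, N. Mohammadi, F. Sgherzi, and A. Sidiropoulos, ``Robust Mahalanobis metric learning via geometric approximation algorithms,'' arXiv:1905.09989, 2019.
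\bibitem{bfkv} A. Blum, A. Frieze, R. Kannan, and S. Vempala, ``A polynomial-time algorithm for learning noisy linear threshold functions,'' \emph{Algorithmica}, vol. 22, 1998.
\bibitem{dgt} I. Diakonikolas, T. Gouleakis, and C. Tzamos, ``Distribution-independent PAC learning of halfspaces with Massart noise,'' in \emph{NeurIPS}, 2019.
\bibitem{ckmy} S. Chen, F. Koehler, A. Moitra, and M. Yau, ``Classification under misspecification: Halfspaces, generalized linear models, and evolvability,'' in \emph{NeurIPS}, 2020.
\bibitem{dkt} I. Diakonikolas, D. M. Kane, and C. Tzamos, ``Forster decomposition and learning halfspaces with noise,'' in \emph{NeurIPS}, 2021.
\bibitem{ckst} G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian, ``Learning noisy halfspaces with a margin: Massart is no harder than random,'' in \emph{NeurIPS}, 2024.
\bibitem{dz} I. Diakonikolas and N. Zarifis, ``A near-optimal algorithm for learning margin halfspaces with Massart noise,'' in \emph{NeurIPS}, 2024.
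\bibitem{dv} J. Dunagan and S. Vempala, ``A simple polynomial-time rescaling algorithm for solving linear programs,'' \emph{Mathematical Programming}, vol. 114, 2008.
\bibitem{cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, ``Uniform sampling for matrix approximation,'' in \emph{ITCS}, 2015.
\bibitem{hr} M. Hardt and G. N. Rothblum, ``A multiplicative weights mechanism for privacy-preserving data analysis,'' in \emph{FOCS}, 2010.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{STOC}, 2015.
\bibitem{warner} S. L. Warner, ``Randomized response: A survey technique for eliminating evasive answer bias,'' \emph{J. Amer. Statist. Assoc.}, vol. 60, 1965.
\bibitem{kms} H. Kaplan, Y. Mansour, and U. Stemmer, ``The sparse vector technique, revisited,'' in \emph{COLT}, 2021.
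\bibitem{av} R. I. Arriaga and S. Vempala, ``An algorithmic theory of learning: Robust concepts and random projection,'' \emph{Machine Learning}, vol. 63, 2006.
\bibitem{freedman} D. A. Freedman, ``On tail probabilities for martingales,'' \emph{Annals of Probability}, vol. 3, 1975.
\bibitem{tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Foundations and Trends in Machine Learning}, vol. 8, 2015.
\bibitem{gj} P. W. Goldberg and M. R. Jerrum, ``Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, vol. 18, 1995.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{ehkv} A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, ``A general lower bound on the number of examples needed for learning,'' \emph{Information and Computation}, vol. 82, 1989.
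\end{thebibliography}

\end{document}
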